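\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=3cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\proj}{\mathtt P}
\newcommand{\wsone}{{\sf W}_1}
\newcommand{\wstwo}{{\sf W}_2}
\newcommand{\logo}{\widetilde{\mathcal O}}
\newcommand{\sa}{\mathsf a}
\newcommand{\sk}{\mathsf k}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
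\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\title{Dimension-Free Complexity of Penalized Splitting Schemes\\ for Constrained Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kinetic Langevin methods sample a smooth, strongly log-concave law on $\R^p$ to Wasserstein error $\eps\sqrt p$, that is, $\eps$ per coordinate, in a number of steps that does not depend on $p$. Under a general convex constraint the known bounds grow with $p$. We remove this dependence for the penalized BAOAB scheme. After a random quadratic is added to the potential, the scheme samples the uniform law on \emph{any} isotropic convex body with $\mathrm{poly}(1/\eps)$ projections, from a cold start and with no dependence on the dimension. The same holds for any isotropic log-concave law, given its proximal map. For a well-conditioned law restricted to an arbitrary convex set that contains the mode and has mass at least $e^{-\beta p}$, the unmodified scheme needs $\mathrm{poly}(1/\eps)\exp(\mathcal O(\beta/\eps^2))$ steps. We prove that this exponential is necessary: every algorithm needs $\exp(\Omega(\beta/\eps^2))$ projections in high dimension. The upper bounds come from a transport inequality, which bounds the bias of penalization by the expected number of active constraints. In the isotropic case we control this number with the thin-shell theorem of Klartag and Lehec.
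\\\\
\textbf{Keywords}: Constrained sampling, Splitting schemes, Dimension-free bounds, Oracle lower bounds, Wasserstein complexity
\end{abstract}

\tableofcontents

\section{Introduction}

Many Bayesian models confine their parameters to a convex set, such as an orthant, a simplex or a norm ball. The resulting \textit{constrained sampling} problem is to draw from
\begin{equation}
\label{eq:target}
\nu(x)\propto e^{-f(x)-\ell(x)},\qquad x\in\R^p,
\end{equation}
where $f$ is smooth and convex, and $\ell=\ell_\K$ equals $0$ on a closed convex set $\K$ and $+\infty$ outside it. Penalty methods replace $\ell$ by its Moreau envelope and sample the surrogate
\begin{equation}
\label{eq:surrogate}
\nu^\lambda\propto e^{-U^\lambda},\qquad U^\lambda:=f+\ell^\lambda,\qquad
\ell^\lambda(y):=\min_x\Big\{\ell(x)+\frac{|x-y|^2}{2\lambda^2}\Big\}.
\end{equation}
For a constraint, $\ell^\lambda=\dist(\cdot,\K)^2/(2\lambda^2)$, and one gradient of $\ell^\lambda$ costs one projection onto $\K$. Chada and Yu \cite{CY} applied the BAOAB and ABOBA splittings of the kinetic Langevin dynamics to $U^\lambda$. They call the resulting algorithms CBAOAB and CABOBA, and bound their complexity in terms of the accuracy when $p$ is fixed. This paper is about the dependence on $p$.

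\subsection{Accuracy per Coordinate}

An $m$-strongly log-concave law lives at scale $\sqrt{p/m}$. The usual goal for Langevin algorithms is therefore an output law $\nu_n$ with
\begin{equation}
\label{eq:goal}
\wstwo(\nu_n,\nu)\leqslant\eps\sqrt{p/m}.
\end{equation}
When $m=1$, this says that the output can be coupled with an exact sample so that the mean squared error per coordinate is at most $\eps^2$. Without constraints, \eqref{eq:goal} is reached in a number of steps that depends only on $\eps$ and the condition number \cite{DRD,SL}. Constrained \emph{optimization} with a projection oracle is dimension-free as well.

For constrained sampling the picture has been different. The bounds of \cite{CY} use an estimate of $\wstwo(\nu,\nu^\lambda)$ from \cite{YZY}, whose constant grows like $(R/r)^p$ for a set with inner radius $r$ and outer radius $R$. Yet for the box-constrained Gaussian of \cite[Section 4.2]{CY}, the error per coordinate does not depend on $p$ at all, because the coordinates decouple. It is natural to ask whether this requires a product structure. We show that it does not.

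\subsection{Other Related Works}

Penalized Langevin algorithms are analysed in \cite{BDMP,GHZ,YZY,CY}, and projected ones in \cite{BEL,Lehec}. These bounds depend on the inner radius of $\K$. For a set of inner radius one, they all grow at least polynomially with $p$ under the criterion \eqref{eq:goal}. Proximal samplers either assume an exact sampler for Gaussians restricted to $\K$ \cite{LST,LC}, or implement one at a step size that shrinks with $p$ \cite{KVZ,DL}. For an isotropic convex body, \cite{KVZ,LPST} use $\logo(p^2)$ membership queries from a warm start. Those results control total variation, a much more demanding criterion than \eqref{eq:goal}. For smooth, well-conditioned targets without constraints, $p^{o(1)}$ gradient queries suffice even in total variation \cite{OAI}. Query lower bounds for sampling are proved in \cite{Chewi} for gradient oracles and in \cite{Vempala} for membership oracles. We know of no earlier dimension-free guarantee that covers all isotropic convex bodies.

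Our proofs use several earlier ideas. Integration by parts along a Brenier map and its inverse appears in Bolley, Gentil and Guillin \cite{BGG}; the new step here is to compose the inverse with the projection. The divergence of a projection is the classical count of degrees of freedom \cite{MW}. We use the thin-shell theorem of Klartag and Lehec \cite{KL} through the Stein kernel construction of Courtade, Fathi and Pananjady \cite{CFP}. Related comparisons of isotropic laws and bodies with Gaussians and balls are in \cite{EL,GM}. Our random quadratic is one step of Eldan's stochastic localization \cite{Eldan}. Our lower bound hides a chain of random directions, as in \cite{Nem,WS}. In our setting $f$ is a known Gaussian potential, so the force that pulls the target along the chain has to come from the volume of the sections of $\K$.

\subsection{Contributions}

Our results are as follows, and are summarized in Table~\ref{table:summary}.
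\begin{itemize}
\item We prove that $m\wstwo^2(\nu,\nu^\lambda)$ is at most twice the expected number of active constraints, plus a lower-order term (Theorem~\ref{thm:active}). No radius of $\K$ enters the bound.
\item We deduce that CBAOAB is dimension-free on every convex set that contains the mode and has mass at least $e^{-\beta p}$. Its cost is $\mathrm{poly}(1/\eps)\,e^{\mathcal O(\beta/\eps^2)}$ at fixed condition number (Corollary~\ref{cor:mass}).
\item We show that every randomized algorithm needs $e^{\Omega(\beta/\eps^2)}$ projections on this class (Theorem~\ref{thm:lower}). The logarithm of the dimension-free complexity is therefore $\Theta(\beta/\eps^2)$, and CBAOAB attains it.
\item We show that the cost is polynomial in $1/\eps$ when the covariance of $\nu$ is bounded below. In particular, every isotropic log-concave law can be sampled with $\mathrm{poly}(1/\eps)$ proximal steps (Theorem~\ref{thm:iso}). A suitable Bregman projection extends this to every convex set (Corollary~\ref{cor:bregman}). The Gauge projection, in contrast, needs $\Omega(p/\log p)$ calls on isotropic bodies.
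\end{itemize}
The polynomial exponents we obtain are large and are not claimed to be optimal. We make no claim about total variation.

\begin{table}[h]
\begin{center}
\small
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Algorithm}&\textbf{Setting}&\textbf{Complexity}&\textbf{Reference}&\textbf{Projection}\\
\hline
Projected Langevin&inner radius $r$&polynomial in $p/r^2$&\cite{Lehec}&Euclidean\\
CBAOAB&radii $r<R$&exponential in $p$&\cite{CY}&Bregman, Gauge\\
CBAOAB&mass $\geqslant e^{-\beta p}$&$\logo(\eps^{-4})\,e^{\mathcal O(\beta/\eps^2)}$&Corollary~\ref{cor:mass}&Euclidean\\
Any&mass $\geqslant e^{-\beta p}$&$e^{\Omega(\beta/\eps^2)}$&Theorem~\ref{thm:lower}&Euclidean\\
CBAOAB&$\Cov(\nu)\succcurlyeq cI$&$\logo(\eps^{-10})$&Corollary~\ref{cor:cov}&Euclidean\\
Localized CBAOAB&isotropic&$\logo(\eps^{-23})$&Theorem~\ref{thm:iso}&Euclidean\\
Any&isotropic&$\Omega(p/\log p)$&Proposition~\ref{prop:gauge}&Gauge\\
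\hline
\end{tabular}
\end{center}
\caption{Bounds on the number of projections needed for error $\eps$ per coordinate, at fixed condition number. Rows marked ``Any'' are lower bounds, for small $\eps$ and large $p$.}
\label{table:summary}
\end{table}

\subsection{Outline}
Section~\ref{sec:back} gives the assumptions and the algorithms. Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} lists open questions. All proofs are in Appendix~\ref{app:proofs}, and pseudocode is in Appendix~\ref{app:alg}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preccurlyeq$ for the semidefinite order. The differential entropy of $X$ is $\Ent(X)$. The Wasserstein distances $\wsone\leqslant\wstwo$ are applied both to laws and to random vectors. A law is \emph{isotropic} if it has mean zero and covariance $I$. A convex body is isotropic if its uniform law is. The letters $c,C$ denote positive absolute constants, which may change from line to line. In our own bounds, $\logo$ hides an absolute constant and one factor $\log(2/\eps)$, and nothing that depends on $p$.

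\section{Background Material \& Algorithms}
\label{sec:back}

Most of our arguments apply to any convex function $\ell$, so we state the assumptions in that generality.

\begin{assumption}
\label{asm:ell}
The function $\ell:\R^p\to\R\cup\{+\infty\}$ is convex, lower semicontinuous, bounded below, and finite on a nonempty open set.
\end{assumption}

\begin{assumption}
\label{asm:f}
The function $f$ is $m$-strongly convex and $L$-smooth, with $m>0$. We set $\kappa:=L/m$.
\end{assumption}

\begin{assumption}
\label{asm:min}
Both $f$ and $\ell$ attain their minimum at the origin.
\end{assumption}

For $\ell=\ell_\K$ these are weaker than the assumptions of \cite{CY}, since $\K$ may be unbounded and arbitrarily thin. Let $\proj_\lambda(y)$ be the minimizer in \eqref{eq:surrogate}. For $\ell=\ell_\K$ it is the Euclidean projection onto $\K$. We recall that
\begin{equation}
\label{eq:prox}
\nabla\ell^\lambda(y)=\frac{y-\proj_\lambda(y)}{\lambda^2}\in\partial\ell(\proj_\lambda(y)),\qquad
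0\preccurlyeq D\proj_\lambda=I-\lambda^2\nabla^2\ell^\lambda\preccurlyeq I\quad\text{a.e.}
\end{equation}
Thus $U^\lambda$ is $m$-strongly convex and $M^\lambda$-smooth, with $M^\lambda:=L+\lambda^{-2}$.

Two other projections are used in \cite{YZY,CY}. The \emph{Bregman projection} with matrix $Q\succ0$ minimizes $(x-y)^\top Q(x-y)$ over $x\in\K$. The \emph{Gauge projection} is $y/\max\{1,g_\K(y)\}$, where $g_\K(y):=\inf\{s>0:y\in s\K\}$.

\subsection{Constrained Splitting Schemes}

For a potential $U$, friction $\gamma$ and a fresh standard Gaussian vector $\xi$, let
\[
\mathcal B_s(x,v)=(x,v-s\nabla U(x)),\quad
\mathcal A_s(x,v)=(x+sv,v),\quad
\mathcal O_s(x,v)=\big(x,e^{-\gamma s}v+\sqrt{1-e^{-2\gamma s}}\,\xi\big).
\]
A BAOAB step of size $h$ is $\mathcal B_{h/2}\mathcal A_{h/2}\mathcal O_h\mathcal A_{h/2}\mathcal B_{h/2}$.

\paragraph{CBAOAB.} This is BAOAB with $U=U^\lambda$, as in \cite{CY}. We start it at $x_0=0$ with a standard Gaussian velocity. Each step uses one gradient of $f$ and one call to $\proj_\lambda$.

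\paragraph{Localized CBAOAB.} For targets that are not strongly log-concave, we fix $t>0$ and draw $z\sim\mathcal N(0,t^{-1}I)$ once. We then run CBAOAB with $f$ replaced by
\[
f_z(x):=f(x)+\tfrac t2|x-z|^2 .
\]

In both cases $\nu_n$ denotes the law of the position after $n$ steps. When $\ell=\ell_\K$, one more projection makes the output feasible and does not increase its distance to $\nu$.

\subsection{Convergence in Wasserstein Distance}

The sampling error of BAOAB is already dimension-free. The following is the estimate of \cite[Proposition 3.1 and Theorem 3.1]{CY}, which builds on \cite{LPW}, with the parameters chosen in Appendix~\ref{app:aux}.

\begin{proposition}
\label{prop:baoab}
Let $U$ be $m$-strongly convex and $M$-smooth with minimizer $x^*$, and let $\delta\in(0,1)$. Run BAOAB from $x_0$ and a standard Gaussian velocity, with
\[
\gamma=4\sqrt M,\qquad h=\frac{\delta\sqrt m}{128M},\qquad n\geqslant\frac{4096}{\delta}\Big(\frac Mm\Big)^{3/2}\log\frac4\delta .
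\]
Then the position is within $\wstwo$ distance $\delta\big(|x_0-x^*|+\sqrt{p/m}\big)$ of the law proportional to $e^{-U}$.
\end{proposition}

Our task is therefore to show that $\lambda$ can be chosen independently of $p$.

\section{Main Results}
\label{sec:main}

\subsection{Preliminaries: the active dimension}

\begin{definition}
For $Y\sim\nu^\lambda$, the \emph{active dimension} and the \emph{violation} are
\[
\sa(\lambda):=\E\tr\big(I-D\proj_\lambda(Y)\big),\qquad
\sk(\lambda):=\lambda^{-2}\,\E|Y-\proj_\lambda(Y)|^2 .
\]
\end{definition}

For a polyhedron, $\sa(\lambda)$ is the expected codimension of the face onto which $Y$ projects. Equivalently, it is the expected number of linearly independent active constraints. It always lies in $[0,p]$.

\begin{theorem}
\label{thm:active}
Under Assumptions~\ref{asm:ell} and~\ref{asm:f}, for all $0\leqslant\lambda'\leqslant\lambda$ with $\lambda>0$, and with $\nu^0:=\nu$,
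\[
m\wstwo^2(\nu^{\lambda'},\nu^\lambda)\leqslant2\,\sa(\lambda)+\Big(L\lambda^2+\frac{\lambda'^2}{2\lambda^2}\Big)\sk(\lambda).
\]
\end{theorem}

The bound stays finite when $\K$ collapses to a lower-dimensional set, although the relative entropy of $\nu$ with respect to $\nu^\lambda$ then diverges. However thin a direction is, it contributes only a constant to $m\wstwo^2$.

\begin{remark}
The first term is sharp up to the factor $2$. Take $f=|x|^2/2$ and the cone $\K=\{x:|(x_2,\dots,x_j)|\leqslant\delta x_1\}$, so that $\sa\leqslant j$. As $\delta\to0$, the coordinate $x_1$ has the $\chi_j$ law under $\nu$, and second moment at most one under $\nu^\lambda$. Hence $\wstwo^2(\nu,\nu^\lambda)\geqslant(1-o(1))j$ for large $j$.
\end{remark}

\subsection{Convergence Analysis on Sets of Exponentially Small Mass}

Let $\mu\propto e^{-f}$ be the unconstrained law. Each scale $\lambda$ at which many constraints are active makes $\mu(\K)$ smaller. This leads to a bound that depends on $\K$ only through its mass.

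\begin{theorem}
\label{thm:mass}
Let $\ell=\ell_\K$. Under Assumptions~\ref{asm:ell} and~\ref{asm:f}, for $0<\lambda<\lambda_0\leqslant L^{-1/2}$,
\[
m\wstwo^2(\nu,\nu^\lambda)\leqslant\frac{18\log(1/\mu(\K))}{\log(\lambda_0/\lambda)}+4L\lambda_0^2\,p .
\]
\end{theorem}

\begin{corollary}
\label{cor:mass}
Suppose in addition that Assumption~\ref{asm:min} holds and that $\mu(\K)\geqslant e^{-\beta p}$, with $\beta>0$. For $\eps\in(0,1)$, set $\lambda=\frac{\eps}{6\sqrt L}\,e^{-144\beta/\eps^2}$. Then CBAOAB achieves \eqref{eq:goal} with
\[
n=\logo\big(\kappa^{3/2}\eps^{-4}e^{432\beta/\eps^2}\big).
\]
\end{corollary}

For the standard Gaussian, $\beta$ is an absolute constant for the orthant, the cube $[-1,1]^p$ and the $\ell_1$ ball of radius $p$. The same is true of any convex set of volume one inside the ball of radius $\sqrt p$.

\subsection{Convergence Analysis under a Covariance Bound}

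The exponential in Corollary~\ref{cor:mass} is caused by very thin directions. It disappears when there are none.

\begin{theorem}
\label{thm:cov}
Let Assumptions~\ref{asm:ell} and~\ref{asm:f} hold, with $f,\ell\geqslant0$. Suppose that some log-concave random vector $X$ satisfies
\[
\sigma^2I\preccurlyeq\Cov(X)\preccurlyeq\bar\sigma^2I,\qquad\E[f(X)+\ell(X)]\leqslant Bp .
\]
Then for $\lambda\leqslant L^{-1/2}$, with $\varrho:=\lambda\bar\sigma/\sigma^2$,
\[
\sa(\lambda)\leqslant C(1+B)\varrho^{2/3}p,\qquad
m\wstwo^2(\nu,\nu^\lambda)\leqslant C(1+B)\big(\varrho^{2/3}+L\lambda^2\big)p .
\]
\end{theorem}

\begin{corollary}
\label{cor:cov}
Under Assumptions~\ref{asm:ell}--\ref{asm:min}, suppose that $\Cov(\nu)\succcurlyeq I/(\chi m)$. For $\eps\in(0,1)$, set $\lambda=c\min\{\eps^3/(\chi\sqrt m),\,\eps/\sqrt L\}$. Then CBAOAB achieves \eqref{eq:goal} with
\[
n=\logo\big(\chi^3\eps^{-10}+\kappa^{3/2}\eps^{-4}\big).
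\]
\end{corollary}

\begin{remark}
Theorem~\ref{thm:cov} needs a deep input, because it implies the slicing theorem. Let $\K$ be isotropic and $f=|x|^2/2$. Identity \eqref{eq:ak} gives $\sk(\lambda)\leqslant\sa(\lambda)\leqslant C\lambda^{2/3}p$. Integrating \eqref{eq:Z} over $\lambda\in(0,1]$ then gives $\mathrm{Vol}(\K)\geqslant e^{-Cp}$. That thin-shell bounds imply slicing is due to Eldan and Klartag \cite{EK}.
\end{remark}

\subsection{Extension to Isotropic Log-Concave Laws}

We now drop strong convexity.

\begin{theorem}
\label{thm:iso}
Let Assumption~\ref{asm:ell} hold, let $f$ be convex and $L$-smooth, and suppose that $f$ and $\ell$ have a common minimizer. Let $\eps\in(0,1)$. Suppose that the law $\nu$ in \eqref{eq:target} has mean $b$, with
\[
|b|\leqslant\tfrac14\eps\sqrt p,\qquad\sigma^2I\preccurlyeq\Cov(\nu)\preccurlyeq I .
\]
For suitable absolute constants $c_1,c_2>0$, set $t=c_1\eps^2$ and $\lambda=c_2\min\{\sigma^2\eps^6,\,\eps^2L^{-1/2}\}$. Then localized CBAOAB achieves $\wstwo(\nu_n,\nu)\leqslant\eps\sqrt p$ with
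\[
n=\logo\big(\sigma^{-6}\eps^{-23}+L^{3/2}\eps^{-11}\big).
\]
In particular, taking $f=0$, every isotropic log-concave law is sampled with $\logo(\eps^{-23})$ proximal steps, and the uniform law on every isotropic convex body with $\logo(\eps^{-23})$ projections.
\end{theorem}

The task is not solved by returning a Gaussian vector. For instance, the uniform law on the isotropic cube is at distance of order $\sqrt p$ from $\mathcal N(0,I)$.

A Bregman projection is a Euclidean projection in other coordinates. With the right matrix it therefore removes all dependence on the shape of $\K$.

\begin{corollary}
\label{cor:bregman}
Let $\ell=\ell_\K$ and let Assumptions~\ref{asm:ell}--\ref{asm:min} hold. Suppose we are given the mean $b$ of $\nu$ and a matrix $Q$ with $\frac12Q^{-1}\preccurlyeq\Cov(\nu)\preccurlyeq Q^{-1}$. Run localized CBAOAB in the coordinates $Q^{1/2}(x-b)$. It achieves \eqref{eq:goal} with $\logo(\eps^{-23}+\kappa^{3/2}\eps^{-11})$ gradients of $f$ and Bregman projections with matrix $Q$.
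\end{corollary}

The cost of finding $b$ and $Q$ is not counted here. By the next theorem, it cannot be dimension-free in general.

\subsection{Lower Bounds}

An \emph{algorithm with $n$ queries} is a measurable randomized procedure that calls an oracle at $n$ adaptively chosen points and returns a point of $\R^p$. It receives exact answers and may do unlimited computation.

\begin{theorem}
\label{thm:lower}
There is $c>0$ such that the following holds for all $\eps\in(0,c]$, $\beta>0$ and $p$. Let $\mu=\mathcal N(0,I)$. Suppose that an algorithm with $n$ Euclidean projection queries returns a point whose law is within $\wsone$ distance $\eps\sqrt p$ of $\mu(\,\cdot\mid\K)$, for every closed convex $\K\ni0$ with $\mu(\K)\geqslant e^{-\beta p}$. Then
\[
n+1\geqslant c\min\big\{e^{c\beta/\eps^2},\ (\eps^2p)^{1/16}\big\}.
\]
\end{theorem}

Letting $p\to\infty$ and comparing with Corollary~\ref{cor:mass} gives matching bounds.

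\begin{corollary}
\label{cor:tight}
Let $N(\eps,\beta)$ be the least number of projections that suffices for this task in every dimension, in either $\wsone$ or $\wstwo$. For $\eps\leqslant c$,
\[
c\,e^{c\beta/\eps^2}-1\leqslant N(\eps,\beta)\leqslant C\eps^{-5}e^{432\beta/\eps^2}.
\]
Thus $\log N(\eps,\beta)=\Theta(\beta/\eps^2)$ as $\eps\to0$.
\end{corollary}

So the polynomial rates in $1/\eps$ that are known in fixed dimension cannot be made uniform over this class, whatever the integrator. Our last result, which is elementary, shows that Theorem~\ref{thm:iso} has no analogue for the Gauge projection.

\begin{proposition}
\label{prop:gauge}
Let $p\geqslant C$, and let the oracle return $g_\K(y)$ and a subgradient of $g_\K$ at $y$. Any algorithm that samples the uniform law on every isotropic convex body to $\wsone$ error $c\sqrt p$ makes at least $cp/\log p$ queries.
\end{proposition}

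\section{Conclusion}
\label{sec:conc}

At a fixed accuracy per coordinate, the cost of a convex constraint is governed by its mass and not by its inner radius. Penalized BAOAB is dimension-free whenever the mass is at least exponentially small, and its dependence on the mass and the accuracy is optimal up to the constant in the exponent. For isotropic targets the cost is polynomial in $1/\eps$.

Several questions remain.
\begin{itemize}
\item For the cube, $\sa(\lambda)$ is of order $\lambda p$. We do not know whether the exponent $2/3$ in Theorem~\ref{thm:cov} can be replaced by $1$.
\item The best power of $1/\eps$ for isotropic bodies is open. Our bias bounds can be combined with any sampler for smooth potentials, and we have not tried to optimize this choice.
\item The dependence on $p$ for arbitrary convex sets, and the number of projections needed in total variation, are not determined here.
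\end{itemize}

\appendix

\section{Proofs of Theorems}
\label{app:proofs}

Section~\ref{app:aux} states the results we quote and derives two lemmas from them. Sections~\ref{app:active}--\ref{app:iso} prove the upper bounds, and Sections~\ref{app:lower} and~\ref{app:gauge} prove the lower bounds. Throughout, $\xi$ is a standard Gaussian vector.

\subsection{Auxiliary results}
\label{app:aux}

We use the following known facts. In (F1)--(F3), $U$ and $U'$ are strongly convex with Lipschitz gradients, and $Y$ has density proportional to $e^{-U}$. Facts (F2) and (F3) extend from $C^2$ potentials to this class by mollification.
\begin{itemize}
\item[(F1)] For every Lipschitz vector field $\psi$, integration by parts gives $\E\ip{\nabla U(Y)}{\psi(Y)}=\E\tr D\psi(Y)$.
\item[(F2)] If $U$ is $M$-smooth and $U'$ is $m$-strongly convex, the Brenier map from $e^{-U}$ to $e^{-U'}$ (both normalized) is $\sqrt{M/m}$-Lipschitz \cite{Caf}.
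\item[(F3)] $\Cov(Y)\preccurlyeq\E[\nabla^2U(Y)^{-1}]$. Also, every $m$-strongly log-concave law has covariance at most $I/m$ \cite{BL}.
\item[(F4)] If $X$ has a log-concave density proportional to $e^{-V}$, then $\E V(X)\leqslant\inf V+p$ \cite{Fra}.
\item[(F5)] If $\pi$ is $t$-strongly log-concave, then $\wstwo^2(\pi',\pi)\leqslant t^{-2}\E_{\pi'}|\nabla\log(d\pi'/d\pi)|^2$ \cite{OV}.
\item[(F6)] Let $W$ be centred with finite variance. Let $\tau$ be a random matrix on the same probability space, with $\E[W\varphi(W)]=\E[\tau\nabla\varphi(W)]$ for all smooth Lipschitz $\varphi:\R^p\to\R$. We call $\tau$ a \emph{Stein matrix} for $W$. Then $\wstwo^2(W,\xi)\leqslant\E\|\tau-I\|_F^2$. This is \cite[Proposition 3.1]{LNP}, applied to the Stein kernel $\E[\tau\mid W]$.
\item[(F7)] If $X$ is isotropic and log-concave, then $\sum_{i=1}^p\|x_i\|_{H^{-1}}^2\leqslant Cp$. Here $\|x_i\|_{H^{-1}}$ is the supremum of $\E[X_i\varphi(X)]$ over smooth Lipschitz $\varphi$ with $\E|\nabla\varphi(X)|^2\leqslant1$. This is the form in which the thin-shell theorem is proved in \cite{KL}.
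\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:baoab}]
We have $\gamma=4\sqrt M$ and $h\leqslant1/(4\sqrt M)$, so the step-size condition of \cite{CY} holds. For $x_0=x^*$, the proof of their Theorem 3.1 bounds the distance to the law proportional to $e^{-U}$ by
\[
q\big(\tfrac52\sqrt{p/m}+8\mathsf B_h\big)+8\mathsf B_h,\qquad q:=e^{-mhn/(8\gamma)},\qquad\mathsf B_h\leqslant4hM\sqrt p/m .
\]
That part of the proof uses only strong convexity and smoothness. Moving the start to $x_0$ changes the initial state of their interior chain by $(x_0-x^*,\frac h2\nabla U(x_0))$. By their Proposition 3.1 and Lemma A.2, this adds at most $3q|x_0-x^*|$. Our parameters give $q\leqslant\delta/4$ and $8\mathsf B_h\leqslant\frac\delta4\sqrt{p/m}$.
\end{proof}

The first lemma compares a log-concave vector with a Gaussian in two ways.

\begin{lemma}
\label{lem:gauss}
Let $X$ be log-concave with mean $b$ and covariance $\Sigma$, where $0\prec\sigma^2I\preccurlyeq\Sigma\preccurlyeq\bar\sigma^2I$.
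\begin{itemize}
\item[(i)] For each integer $N\geqslant1$ we can write $\xi=\frac{\sqrt N}\sigma(Z-b)+e$, where $\E e=0$, $\E|e|^2\leqslant C\bar\sigma^2p/(\sigma^2N)$, and $\E F(Z)\leqslant\E F(X)$ for every convex $F:\R^p\to\R$.
\item[(ii)] If $\xi$ is independent of $X$ and $t>0$, then $\wstwo(X+\xi/\sqrt t,\ \xi/\sqrt t)\leqslant|b|+C\bar\sigma^2\sqrt{tp}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X^\circ:=\Sigma^{-1/2}(X-b)$. As in \cite{CFP}, apply the Riesz representation theorem to the functional $\nabla\varphi\mapsto\E[X^\circ_i\varphi(X^\circ)]$. It gives a vector field $\tau_i$ with $\E[X_i^\circ\varphi(X^\circ)]=\E\ip{\tau_i(X^\circ)}{\nabla\varphi(X^\circ)}$ and $L^2$ norm $\|x_i\|_{H^{-1}}$. The matrix $\tau$ with rows $\tau_i(X^\circ)$ is a Stein matrix for $X^\circ$. Linear test functions give $\E\tau=I$, and (F7) gives $\E\|\tau\|_F^2\leqslant Cp$.

(i) Let $\bar X$ be the average of $N$ independent copies of $X$, and put $W:=\sqrt N\Sigma^{-1/2}(\bar X-b)$. The average of the corresponding copies of $\tau$ is a Stein matrix for $W$. By (F6), there is a coupling with a standard Gaussian $\xi_0$ such that $\E|\xi_0-W|^2\leqslant Cp/N$.

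Let $A:=\sigma\Sigma^{-1/2}\preccurlyeq I$ and $\xi:=A\xi_0+(I-A^2)^{1/2}\xi_1$, with $\xi_1$ an independent standard Gaussian. Then $\xi$ is standard Gaussian and $\E[\xi_0\mid\xi]=A\xi$. Set $Z:=\E[\bar X\mid\xi]$. Then
\[
e=\xi-\frac{\sqrt N}\sigma(Z-b)=A^{-1}\,\E[\xi_0-W\mid\xi].
\]
All three claims now follow from Jensen's inequality and $A^{-1}\preccurlyeq(\bar\sigma/\sigma)I$.

(ii) The vector $\sqrt t(X-b)+\xi$ has the Stein matrix $I+t\Sigma^{1/2}\tau\Sigma^{1/2}$. By (F6), it is within $Ct\bar\sigma^2\sqrt p$ of $\xi$. Divide by $\sqrt t$ and translate by $b$.
\end{proof}

The second lemma says that Gaussian noise of size $\lambda$ creates entropy in every active direction.

\begin{lemma}
\label{lem:entropy}
Under Assumptions~\ref{asm:ell} and~\ref{asm:f}, let $\lambda\leqslant L^{-1/2}$, and let $Y\sim\nu^\lambda$ be independent of $\xi$. Then $\Ent(Y+\lambda\xi)-\Ent(Y)\geqslant\sa(\lambda)/6$.
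\end{lemma}

\begin{proof}
Put $\tilde Y:=Y+\lambda\xi$, $\Gamma:=\lambda^{-2}\Cov(Y\mid\tilde Y)$ and $H:=\lambda^2\nabla^2U^\lambda(Y)$. Gaussians maximize entropy at a given covariance, so
\[
\Ent(\tilde Y)-\Ent(Y)=\Ent(\lambda\xi)-\Ent(Y\mid\tilde Y)\geqslant-\tfrac12\E\log\det\Gamma\geqslant\tfrac12\E\tr(I-\Gamma).
\]
Given $\tilde Y$, the vector $Y$ has potential $U^\lambda+|\cdot-\tilde Y|^2/(2\lambda^2)$. By (F3), $\Gamma\preccurlyeq\E[(I+H)^{-1}\mid\tilde Y]$. Since $0\preccurlyeq H\preccurlyeq2I$, we have $I-(I+H)^{-1}\succcurlyeq H/3$. Finally, $\E\tr H\geqslant\sa(\lambda)$ by \eqref{eq:prox}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:active}}
\label{app:active}

As $\lambda'\downarrow0$ we have $\ell^{\lambda'}\uparrow\ell$, so $\nu^{\lambda'}\to\nu$ in $\wstwo$ by dominated convergence. We may therefore assume that $\lambda'>0$.

Let $T$ be the Brenier map from $\nu^\lambda$ to $\nu^{\lambda'}$. By (F2), both $T$ and $T^{-1}$ are Lipschitz. Hence $DT$ is symmetric and positive definite almost everywhere, and the chain rule holds almost everywhere for $\proj_\lambda\circ T^{-1}$. Let $Y\sim\nu^\lambda$, and put
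\[
X:=T(Y),\quad A:=DT(Y),\quad P:=D\proj_\lambda(Y),\quad u:=\nabla\ell^\lambda(Y),\quad u':=\nabla\ell^{\lambda'}(X).
\]
Write $\sa=\sa(\lambda)$ and $\sk=\sk(\lambda)=\lambda^2\E|u|^2$. Fact (F1), with $\psi(y)=y-\proj_\lambda(y)$, gives
\begin{equation}
\label{eq:ak}
\sa=\sk+\lambda^2\,\E\ip{\nabla f(Y)}u .
\end{equation}

\paragraph{Step 1: Two integrations by parts.} Apply (F1) under $\nu^\lambda$ to the field $T-\mathrm{id}$, and under $\nu^{\lambda'}$ to the field $\proj_\lambda\circ T^{-1}-\mathrm{id}$. This gives
\begin{align}
\E\ip{\nabla f(Y)+u}{X-Y}&=\E\tr A-p,\label{eq:ibp1}\\
\E\ip{\nabla f(X)+u'}{\proj_\lambda(Y)-X}&=\E\tr(PA^{-1})-p.\label{eq:ibp2}
\end{align}
Since $0\preccurlyeq P\preccurlyeq I$ and $A+A^{-1}\succcurlyeq2I$,
\[
\tr A+\tr(PA^{-1})\geqslant\tr\big(P(A+A^{-1})\big)\geqslant2\tr P .
\]
The two right-hand sides therefore add up to at least $-2\sa$.

\paragraph{Step 2: The penalty terms.} Substitute $Y=\proj_\lambda(Y)+\lambda^2u$ and $X=\proj_{\lambda'}(X)+\lambda'^2u'$. Then
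\begin{align*}
\ip u{X-Y}+\ip{u'}{\proj_\lambda(Y)-X}
&=-\ip{u-u'}{\proj_\lambda(Y)-\proj_{\lambda'}(X)}-\lambda^2|u|^2+\lambda'^2\big(\ip u{u'}-|u'|^2\big)\\
&\leqslant-\big(\lambda^2-\tfrac14\lambda'^2\big)|u|^2,
\end{align*}
by \eqref{eq:prox} and the monotonicity of $\partial\ell$.

\paragraph{Step 3: The smooth terms.} Let $\mathcal D:=\E\ip{\nabla f(X)-\nabla f(Y)}{X-Y}$, so that $\mathcal D\geqslant m\wstwo^2(\nu^{\lambda'},\nu^\lambda)$. The terms with $\nabla f$ in \eqref{eq:ibp1} and \eqref{eq:ibp2} add up to $-\mathcal D-\lambda^2\E\ip{\nabla f(X)}u$. Combining Steps 1 and 2, and using \eqref{eq:ak} once, we get
\[
\mathcal D\leqslant\sa+\frac{\lambda'^2}{4\lambda^2}\sk+\lambda^2\,\E\ip{\nabla f(Y)-\nabla f(X)}u .
\]
Co-coercivity of $\nabla f$ gives $\E|\nabla f(Y)-\nabla f(X)|^2\leqslant L\mathcal D$. So the last term is at most $\lambda\sqrt{L\sk\mathcal D}\leqslant\frac12\mathcal D+\frac12L\lambda^2\sk$. Rearranging proves the theorem. \qed

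\subsection{Proofs of Theorem~\ref{thm:mass} and Corollary~\ref{cor:mass}}

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
Fix $s\in[\lambda,\lambda_0]$, and let $Y,Y'$ be independent with law $\nu^s$. By co-coercivity, the convexity of $\ell^s$, and (F1),
\[
\E|\nabla f(Y)-\E\nabla f(Y)|^2=\tfrac12\E|\nabla f(Y)-\nabla f(Y')|^2\leqslant\tfrac L2\,\E\ip{\nabla U^s(Y)-\nabla U^s(Y')}{Y-Y'}=Lp .
\]
Also $\E\nabla f(Y)=-\E\nabla\ell^s(Y)$, so the mean of $\nabla f(Y)$ contributes a nonpositive term to \eqref{eq:ak}. Hence
\[
\sa(s)\leqslant\sk(s)+s\sqrt{Lp\,\sk(s)}\leqslant\tfrac32\sk(s)+\tfrac12Ls^2p .
\]
Since $Ls^2\leqslant1$, Theorem~\ref{thm:active} bounds both $m\wstwo^2(\nu,\nu^s)$ and $m\wstwo^2(\nu^\lambda,\nu^s)$ by $\frac92\sk(s)+Ls^2p$. By the triangle inequality,
\begin{equation}
\label{eq:anyscale}
m\wstwo^2(\nu,\nu^\lambda)\leqslant18\,\sk(s)+4L\lambda_0^2p\qquad\text{for every }s\in[\lambda,\lambda_0].
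\end{equation}
Now let $\mathcal Z(s):=\int e^{-\dist(y,\K)^2/(2s^2)}\mu(dy)$, which lies in $[\mu(\K),1]$. Differentiating under the integral gives
\begin{equation}
\label{eq:Z}
s\,\frac{d}{ds}\log\mathcal Z(s)=\sk(s).
\end{equation}
Thus $\int_\lambda^{\lambda_0}\sk(s)\,ds/s\leqslant\log(1/\mu(\K))$. Averaging \eqref{eq:anyscale} with respect to $ds/s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mass}]
Take $\lambda_0=\eps/(6\sqrt L)$. Theorem~\ref{thm:mass} gives $m\wstwo^2(\nu,\nu^\lambda)\leqslant(\frac18+\frac19)\eps^2p\leqslant\frac14\eps^2p$. The origin minimizes $U^\lambda$, and $M^\lambda\leqslant72L\eps^{-2}e^{288\beta/\eps^2}$. Apply Proposition~\ref{prop:baoab} with $\delta=\eps/2$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:cov} and Corollary~\ref{cor:cov}}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
We add noise to a sample of $\nu^\lambda$ and then shrink it slightly. The noise gains entropy in proportion to $\sa(\lambda)$, while convexity shows that the energy barely increases. Since $\nu^\lambda$ minimizes the free energy, $\sa(\lambda)$ must be small.

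Write $U=U^\lambda\geqslant0$ and let $Y\sim\nu^\lambda$. Take $(\xi,Z,e)$ from Lemma~\ref{lem:gauss}(i), independent of $Y$. Put $s:=\lambda\sqrt N/\sigma$ and $\theta:=s/(1+s)$. Since $(1-\theta)s=\theta$,
\[
Y':=(1-\theta)(Y+\lambda\xi)+\theta b=(1-\theta)(Y+\lambda e)+\theta Z .
\]
The first expression and Lemma~\ref{lem:entropy} give
\[
\Ent(Y')\geqslant\Ent(Y)+\tfrac16\sa(\lambda)-p\log(1+s).
\]
For the energy we use the second expression. The function $U$ is $2\lambda^{-2}$-smooth, and $e$ is centred and independent of $Y$. So $\E U(Y+\lambda e)\leqslant\E U(Y)+\E|e|^2$. Moreover $\E U(Z)\leqslant\E U(X)\leqslant Bp$, because $\ell^\lambda\leqslant\ell$. By convexity and $U\geqslant0$,
\[
\E U(Y')\leqslant\E U(Y)+\E|e|^2+sBp .
\]
Relative entropy with respect to $\nu^\lambda$ is nonnegative, which means that $\E U(Y')-\Ent(Y')\geqslant\E U(Y)-\Ent(Y)$. Therefore
\[
\frac{\sa(\lambda)}6\leqslant(1+B)\frac{\lambda\sqrt N}\sigma\,p+\frac{C\bar\sigma^2}{\sigma^2N}\,p .
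\]
If $\varrho\leqslant1$, the choice $N=\lceil(\bar\sigma/\sigma)^2\varrho^{-2/3}\rceil$ gives the first claim. If $\varrho>1$, it follows from $\sa\leqslant p$.

For the second claim, $\ell\geqslant0$ implies $|y-\proj_\lambda(y)|^2\leqslant2\lambda^2\ell^\lambda(y)$. By (F4),
\[
\sk(\lambda)\leqslant2\,\E U(Y)\leqslant2(\min U+p)\leqslant2(1+B)p .
\]
Now apply Theorem~\ref{thm:active} with $\lambda'=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
Normalize $f(0)=\ell(0)=0$ and take $X\sim\nu$. By (F3) and (F4), Theorem~\ref{thm:cov} applies with $\sigma^2=1/(\chi m)$, $\bar\sigma^2=1/m$ and $B=1$. Then $\varrho=\lambda\chi\sqrt m$. For small $c$, the stated $\lambda$ gives $m\wstwo^2(\nu,\nu^\lambda)\leqslant\eps^2p/4$, and $M^\lambda/m\leqslant C(\chi^2\eps^{-6}+\kappa\eps^{-2})$. Apply Proposition~\ref{prop:baoab} with $\delta=\eps/2$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:iso} and Corollary~\ref{cor:bregman}}
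\label{app:iso}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Normalize $\min f=\min\ell=0$, and let $X\sim\nu$. Let $\nu_z\propto e^{-f_z-\ell}$, let $\nu_z^\lambda$ be its surrogate, and let $\nu_{z,n}$ be the law of the output given $z$. Write $\E_z$ for the average over $z\sim\mathcal N(0,t^{-1}I)$. By the triangle inequality and the joint convexity of $\wstwo^2$,
\[
\wstwo(\nu,\nu_n)\leqslant\wstwo(\nu,\E_z\nu_z)+\big(\E_z\wstwo^2(\nu_z,\nu_z^\lambda)\big)^{1/2}+\big(\E_z\wstwo^2(\nu_z^\lambda,\nu_{z,n})\big)^{1/2}.
\]

\paragraph{Step 1: Localization error.} Let $z':=X+\xi/\sqrt t$, with $\xi$ independent of $X$. The conditional law of $X$ given $z'$ is $\nu_{z'}$, so $\nu=\E\nu_{z'}$. Fact (F5) gives $\wstwo(\nu_z,\nu_{z'})\leqslant|z-z'|$. Couple $z$ and $z'$ optimally. By Lemma~\ref{lem:gauss}(ii), the first term is at most $|b|+C\sqrt{tp}$. This is at most $\eps\sqrt p/2$ for a small constant $c_1\leqslant1$.

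\paragraph{Step 2: Approximation error.} The function $f_z\geqslant0$ is $t$-strongly convex and $(L+t)$-smooth. By (F4),
\[
\E[f_z(X)+\ell(X)]\leqslant B_zp,\qquad B_z:=1+\frac t{2p}\big(p+|b-z|^2\big),\qquad\E_zB_z\leqslant3 .
\]
Apply Theorem~\ref{thm:cov} to $f_z$ and $\ell$, with the vector $X\sim\nu$ and $\bar\sigma=1$. It gives
\[
\E_z\wstwo^2(\nu_z,\nu_z^\lambda)\leqslant\frac{Cp}t\Big((\lambda/\sigma^2)^{2/3}+(L+t)\lambda^2\Big).
\]
This is at most $\eps^2p/16$ when $c_2$ is small enough in terms of $c_1$.

\paragraph{Step 3: Sampling error.} Let $x_z^*$ minimize $f_z+\ell^\lambda$. This function is nonnegative and $t$-strongly convex, and its value at $b$ is at most $B_zp$ by Jensen's inequality. Hence $|x_z^*-b|^2\leqslant2B_zp/t$. By Proposition~\ref{prop:baoab}, the third term is at most $C\delta\sqrt{p/t}$. This is at most $\eps\sqrt p/4$ for $\delta=c\eps^2$. The smoothness constant $M=L+t+\lambda^{-2}$ satisfies $M/t\leqslant C(\sigma^{-4}\eps^{-14}+L\eps^{-6})$, which gives the stated $n$.
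\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bregman}]
By (F3), $Q^{-1}\preccurlyeq2I/m$. In the new coordinates the target is centred, its covariance lies between $I/2$ and $I$, and $f$ is $2\kappa$-smooth. The Euclidean projection in these coordinates is the Bregman projection with matrix $Q$. Apply Theorem~\ref{thm:iso} with accuracy $\eps/\sqrt2$. Changing back multiplies distances by at most $\sqrt{2/m}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We build a convex body from $J$ pieces placed along a hidden path. Each piece is wide in a different block of a very thin space, so most of the volume lies in mixtures of many pieces. A projection query, however, discovers only one new piece.

\subsubsection*{The construction}

Define the absolute constant $\epsilon_0$ by $12e^2(5\epsilon_0)^{1/8}=1/2$. Let $J$ be a multiple of $4$ that exceeds a large absolute constant $J_0\geqslant1/\epsilon_0$. Let $d\geqslant J^{16}$ be a multiple of $J$. Set
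\[
s:=J^{-2},\qquad\rho:=J^{-5},\qquad\zeta:=J^{-6},\qquad\eta:=J^{-8},\qquad q_i:=1-\frac i{2J}.
\]
Choose uniformly random orthonormal vectors $e_1,\dots,e_J\in\R^d$. Independently, choose a uniformly random orthogonal decomposition of $\R^d$ into $J$ subspaces of equal dimension, with projectors $\Pi_1,\dots,\Pi_J$. We call $(e_i,\Pi_i)$ \emph{level} $i$.

Put $v_1:=0$ and $v_i:=J^{-1/2}(e_2+\dots+e_i)$. For $w$ in the probability simplex $\Delta\subset\R^J$, let
\[
v(w):=\sum_iw_iv_i,\qquad r(w):=\rho\sum_iq_iw_i,\qquad S(w):=\sum_i(s+q_iw_i)\Pi_i,
\]
\[
K(w):=\big\{(x,y)\in\R^d\times\R^d:\ |x-v(w)|\leqslant r(w),\ \ y^\top S(w)^{-1}y\leqslant\eta^2\big\}.
\]
Let $K_j$ be the union of $K(w)$ over all $w\in\Delta$ supported on $\{1,\dots,j\}$, and let $K:=K_J$. Both constraints are jointly convex in $(w,x,y)$, so each $K_j$ is a convex body. It contains the origin, lies in the ball of radius $2$, and is determined by levels $1,\dots,j$. Its support function at $(g,u)$ is the maximum, over the allowed $w$, of
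\begin{equation}
\label{eq:support}
H(w):=\sum_iw_i\big(\ip g{v_i}+\rho q_i|g|\big)+\eta\Big(s|u|^2+\sum_iq_iw_i|\Pi_iu|^2\Big)^{1/2}.
\end{equation}

\subsubsection*{Each query reveals one level}

Let $2\leqslant j\leqslant J$. For a point $(x_0,y_0)$, let $x'$ be the component of $x_0$ orthogonal to $e_1,\dots,e_{j-1}$. Call the point \emph{$j$-generic} if
\[
|\ip{x'}{e_i}|\leqslant\zeta|x'|\quad\text{and}\quad|\Pi_iy_0|^2\leqslant(1+\zeta)|\Pi_jy_0|^2\qquad\text{for all }i\geqslant j .
\]

\begin{lemma}
\label{lem:generic}
A point determined by levels $1,\dots,j-1$ is $j$-generic with probability at least $1-20J^{-2}$.
\end{lemma}

\begin{proof}
Condition on those levels. For $i\geqslant j$ we have $\E\ip{x'}{e_i}^2\leqslant2|x'|^2/d$. So the first condition fails for a given $i$ with probability at most $2/(d\zeta^2)$.

Up to a common factor, the numbers $|\Pi_iy_0|^2$ with $i\geqslant j$ are distributed as independent $\chi^2_{d/J}$ variables. By Chebyshev's inequality, each deviates from its mean by a relative error above $\zeta/3$ with probability at most $18J/(d\zeta^2)$. If none does, the second condition holds. The total failure probability is at most $20J^{14}/d$.
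\end{proof}

\begin{lemma}
\label{lem:chain}
A $j$-generic point has the same projection onto $K$ as onto $K_j$.
\end{lemma}

\begin{proof}
Let $(x,y)\in K(w)$ be the projection of $(x_0,y_0)$ onto $K_j$, where $w$ is supported on $\{1,\dots,j\}$. Put $(g,u):=(x_0-x,y_0-y)$. It suffices to show that $K$ and $K_j$ have the same support function at $(g,u)$. So take any $w'\in\Delta$, and move its tail mass $\omega:=\sum_{i>j}w_i'$ to the index $j$. We show that $H$ does not decrease.

\paragraph{The first sum in \eqref{eq:support}.} The point $(x,y)$ is also the projection onto the product set $K(w)$. Hence $g$ is a nonnegative multiple of $a:=x_0-v(w)$, and $|g|\geqslant|a|-\rho$. The component of $a$ orthogonal to $e_1,\dots,e_j$ is $x'-\ip{x'}{e_j}e_j$, so $|x'|\leqslant2|a|$. Next, $\ip a{e_i}=\ip{x'}{e_i}$ for $i>j$, and $\ip a{e_j}=\ip{x'}{e_j}-w_j/\sqrt J$. It follows that
\begin{equation}
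\label{eq:g}
|\ip g{e_i}|\leqslant2\zeta|g|\quad(i>j),\qquad|g|\geqslant\frac{w_j}{2\sqrt J}-\rho .
\end{equation}
For $i>j$ we then have
\[
\ip g{v_j-v_i}+\rho(q_j-q_i)|g|\geqslant(i-j)\Big(\frac\rho{2J}-\frac{2\zeta}{\sqrt J}\Big)|g|\geqslant\frac{|g|}{4J^6}.
\]
So the move increases the first sum by at least $\omega|g|/(4J^6)$. If $u=0$, we are done.

\paragraph{The square root in \eqref{eq:support}.} If $u\neq0$, then $u$ is an outer normal to the ellipsoid at $y$. So $y=\alpha S(w)u$ for some $\alpha>0$, and $\Pi_iu=\Pi_iy_0/(1+\alpha s+\alpha q_iw_i)$. Genericity gives, for $i>j$,
\[
|\Pi_iu|^2\leqslant(1+\zeta)(1+\delta)^2|\Pi_ju|^2,\qquad\delta:=\frac{\alpha q_jw_j}{1+\alpha s}\leqslant\min\{\alpha,\ w_j/s\}.
\]
Suppose first that $\delta\leqslant1/(8J)$. Then $(1+\zeta)(1+\delta)^2\leqslant1+\frac1{2J}\leqslant q_j/q_i$, so the square root does not decrease either.

Suppose instead that $\delta>1/(8J)$. Then $w_j>J^{-3}/8$, and \eqref{eq:g} gives $|g|\geqslant J^{-4}$ for large $J$. So the first sum gains at least $\omega J^{-10}/4$. Also $\alpha>1/(8J)$ and $|y|\leqslant2\eta$, so $|u|\leqslant|y|/(\alpha s)\leqslant16\eta J^3$. The expression under the root is always at least $s|u|^2$, and the move lowers it by at most $\omega|u|^2$. The loss is therefore at most
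\[
\frac{\eta\,\omega|u|}{2\sqrt s}\leqslant8\omega\eta^2J^4=8\omega J^{-12},
\]
which does not exceed the gain.
\end{proof}

\subsubsection*{Where the mass lies}

Let $\mu_d:=\mathcal N(0,I/d)$ on $\R^{2d}$. Define the unit vector $\bar e:=2J^{-1/2}\sum_{J/2<i\leqslant3J/4}e_i$.

\begin{lemma}
\label{lem:bulk}
For every choice of the levels, $\mu_d(K)\geqslant J^{-14d}$. Under $\mu_d(\,\cdot\mid K)$, we have $\ip x{\bar e}\geqslant\epsilon_0/3$ with probability at least $7/8$.
\end{lemma}

\begin{proof}
Let $V_d\geqslant(2/\sqrt d)^d$ be the volume of the unit ball of $\R^d$. On $K$, the density of $\mu_d$ lies between $e^{-2d}(d/2\pi)^d$ and $(d/2\pi)^d$. Uniform weights $w$ give $r(w)\geqslant\rho/2$ and $S(w)\succcurlyeq I/(2J)$, so
\begin{equation}
\label{eq:vol}
\mathrm{Vol}(K)\geqslant V_d^2\Big(\frac{\rho\eta}{2\sqrt{2J}}\Big)^d .
\end{equation}
Thus $\mu_d(K)\geqslant(cJ^{-27/2})^d\geqslant J^{-14d}$.

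Call $w$ \emph{short} if $\sum_{i>3J/4}w_i\leqslant\epsilon_0$. Apply the inequality of arithmetic and geometric means to the last $J/4$ blocks and to the others separately. For short $w$ it gives
\[
\det S(w)^{1/d}\leqslant(5\epsilon_0/J)^{1/4}(2/J)^{3/4}\leqslant2(5\epsilon_0)^{1/4}/J .
\]
The short weights have a $\rho$-net in $\ell_1$ consisting of at most $(3/\rho)^J$ short weights. Let $w'$ be within $\rho$ of a net point $w$. Then $|v(w')-v(w)|\leqslant\rho$ and $S(w')\preccurlyeq2S(w)$. So $K(w')$ lies in
\[
\{|x-v(w)|\leqslant2\rho\}\times\{y^\top S(w)^{-1}y\leqslant2\eta^2\}.
\]
By \eqref{eq:vol}, this set has volume at most $(12(5\epsilon_0)^{1/8})^d\,\mathrm{Vol}(K)$. By the choice of $\epsilon_0$, the union of $K(w')$ over all short $w'$ has conditional probability at most $(3/\rho)^J2^{-d}\leqslant1/8$.

Any other point of $K$ lies in $K(w)$ for some $w$ that is not short. We have $\ip{v_i}{\bar e}\geqslant0$ for all $i$, and $\ip{v_i}{\bar e}=1/2$ for $i>3J/4$. Hence $\ip x{\bar e}\geqslant\epsilon_0/2-\rho\geqslant\epsilon_0/3$.
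\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\eps\leqslant\epsilon_0/12$ and $D:=36\eps^2p/\epsilon_0^2$. Let $J$ be the largest multiple of $4$ with
\[
J\leqslant\min\big\{e^{\beta p/(28D)},\ (\eps^2p)^{1/16}\big\}.
\]
Note that $\beta p/(28D)$ is a constant multiple of $\beta/\eps^2$. If $J\leqslant J_0$, the claim is trivial for small $c$. Otherwise choose a multiple $d$ of $J$ in $[D,2D]$. Then $d\geqslant J^{16}$ and $2d\leqslant p$. Set $\K:=\sqrt d\,K\times\R^{p-2d}$. By Lemma~\ref{lem:bulk}, $\mu(\K)\geqslant J^{-14d}\geqslant e^{-\beta p}$.

Suppose that $n\leqslant J/2-1$. We keep the first $2d$ coordinates and divide them by $\sqrt d$. The oracle is then the projection onto $K$, and the target is $\mu_d(\,\cdot\mid K)$.

Fix the random seed of the algorithm. Consider a modified run, in which query $i$ is answered by the projection onto $K_{i+1}$. In this run, query $i$ is determined by levels $1,\dots,i$, and the output $(\hat x,\hat y)$ is determined by levels $1,\dots,n+1$. By Lemma~\ref{lem:generic}, with probability at least $1-20/J\geqslant7/8$, each query $i$ is $(i+1)$-generic and the output is $(n+2)$-generic. On this event the modified run equals the true run, by Lemma~\ref{lem:chain}. Since $n+2\leqslant J/2+1$, the output then satisfies
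\begin{equation}
\label{eq:blind}
|\ip{\hat x}{\bar e}|\leqslant\zeta\sqrt J\,|\hat x| .
\end{equation}
Averaging over the seed, we can fix the levels so that \eqref{eq:blind} holds with probability at least $7/8$ over the seed.

Take any coupling of the output with a sample $(x,y)$ of the target. With probability at least $3/4$, both \eqref{eq:blind} and $\ip x{\bar e}\geqslant\epsilon_0/3$ hold. If $|\hat x|\geqslant3$, then $|\hat x-x|\geqslant1$. Otherwise $|\hat x-x|\geqslant\epsilon_0/3-3\zeta\sqrt J\geqslant\epsilon_0/4$. In the original scale, the $\wsone$ error is therefore at least $\frac3{16}\epsilon_0\sqrt d>\eps\sqrt p$. This is a contradiction, so $n\geqslant J/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauge}}
\label{app:gauge}

Let $o_1,\dots,o_p$ be a uniformly random orthonormal basis. The cube $\K:=\{x:\max_i|\ip{o_i}x|\leqslant\sqrt3\}$ is isotropic. A query $y$ can be answered from the pair $(i,o_i)$, where $i$ is the first index that maximizes $|\ip{o_i}y|$.

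Let $n\leqslant p/100$, and fix the seed. For each sequence $\iota\in\{1,\dots,p\}^n$, let $\hat x_\iota$ be the output when the answers are computed from the indices in $\iota$. It is a function of the vectors $o_i$ with $i\in\iota$. Let $R_\iota$ be the length of its component orthogonal to these vectors. Given these vectors, the coordinates of $\hat x_\iota$ along the remaining $p'\geqslant0.99p$ axes are distributed as $R_\iota\,\xi/|\xi|$, with $\xi\in\R^{p'}$.

There is an absolute $c_0>0$ with the following property. With probability at least $1-e^{-c_0p}$, we have $|\xi|\leqslant2\sqrt p$ and at least $c_0p$ coordinates of $\xi$ exceed $8$. On this event, $R_\iota\geqslant\sqrt p/2$ implies $\dist(\hat x_\iota,\K)\geqslant(2-\sqrt3)\sqrt{c_0p}$.

If instead $R_\iota<\sqrt p/2$, consider any $x\in\K$ with $|x|^2\geqslant0.9p$. Its component along the remaining axes has squared length at least $0.9p-3n\geqslant0.81p$. So $|x-\hat x_\iota|\geqslant0.4\sqrt p$.

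Now let $n\leqslant c_0p/(2\log p)$, and take a union bound over the $p^n$ sequences. With probability at least $1-e^{-c_0p/2}$, the true output is at distance at least $c\sqrt p$ from $\{x\in\K:|x|^2\geqslant0.9p\}$. By averaging, the same holds for some fixed basis, with the probability taken over the seed. This set has uniform measure $1-o(1)$ by the law of large numbers. The $\wsone$ error is therefore at least $c\sqrt p$, after decreasing $c$. \qed

\section{Algorithms}
\label{app:alg}

Algorithm~\ref{alg:loc} is the scheme of Theorem~\ref{thm:iso}. Its parameters $\gamma$, $h$ and $n$ are those of Proposition~\ref{prop:baoab}, with $m=t$, $M=L+t+\lambda^{-2}$ and $\delta=c\eps^2$. Omitting the term $t(x-z)$ gives the CBAOAB scheme of \cite{CY}, which is used in Corollaries~\ref{cor:mass} and~\ref{cor:cov}.

\begin{algorithm}[h!]
\footnotesize
\begin{itemize}
\item Input: $t,\lambda,\gamma,h>0$ and a number of steps $n$.
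\item Draw $z\sim\mathcal N(0,t^{-1}I)$, and define $G(x):=\nabla f(x)+t(x-z)+\lambda^{-2}(x-\proj_\lambda(x))$.
\item Set $x\leftarrow0$, draw $v\sim\mathcal N(0,I)$, and set $g\leftarrow G(x)$.
\item Repeat $n$ times:
\begin{itemize}
\item[(B)] $v\leftarrow v-\frac h2g$
\item[(A)] $x\leftarrow x+\frac h2v$
\item[(O)] $v\leftarrow e^{-\gamma h}v+\sqrt{1-e^{-2\gamma h}}\,\xi$, with a fresh $\xi\sim\mathcal N(0,I)$
\item[(A)] $x\leftarrow x+\frac h2v$
\item[(B)] $g\leftarrow G(x)$ and $v\leftarrow v-\frac h2g$
\end{itemize}
\item Output: $x$, or its projection onto $\K$ when $\ell=\ell_\K$.
\end{itemize}
\caption{Localized CBAOAB}
\label{alg:loc}
\end{algorithm}

\end{document}
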